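# MINIMAX RATES FOR CONDITIONAL DENSITY AND MODE FROM RANKS AND FINITELY MANY REFERENCE VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank nearest neighbor estimators at a point $x$ need only the order of the covariates and the place of $x$ in that order. Suppose that this place is available for only $m$ reference values. Let the conditional density be Hölder smooth of order $s>j+1$, and let the unknown design on $[0,1]$ be continuous with mass bounded below, but otherwise rough. With the best fixed reference values, the minimax uniform risk for the $j$-th response derivative on an interior rectangle has order
$$(\log n/n)^{(s-j)/(2s+2)}+m^{-(s-j)}+\{\log n/(nm)\}^{s/(3s+1)}.$$
With random reference values, the last term is replaced by its minimum with $\{\log n/(n^{2/3}m)\}^{s/(2s+1)}$, which can gain a power of $n$. These orders are exact unless $j\ge1$ and $s$ lies in a short interval containing no integer, where they are proved up to a factor $\log^2n$. Sequential choice gains at most a further power of $\log n$. For $s>2$, a well separated conditional mode has the rates of the case $j=1$.

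*Key words and phrases:* Conditional density, conditional mode, rank nearest neighbor estimators, minimax lower bounds, randomization, uniform convergence.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ has a continuous distribution function (d.f.) $F$ and $Y$ has conditional density $g(x,\cdot)$ given $X=x$. Write $g^{(j)}=\partial_y^jg$ and $M(x)=\arg\max_y g(x,y)$. Mehra, Ramakrishnaiah and Sashikala (2000) estimate $g^{(j)}(x,y)$ by a normalized version of the rank nearest neighbor (RNN) statistic
$$\sum_{i=1}^n k_1\Big(\frac{F_n(x)-F_n(X_i)}{a_n}\Big)\,k_2^{(j)}\Big(\frac{y-Y_i}{h_n}\Big), \tag{1.1}$$
where $F_n$ is the empirical d.f. They obtain laws of the iterated logarithm and almost sure rates that are uniform in $x$. For the mode, bandwidths of order $n^{-1/8}$ give the uniform rate $n^{-1/4}(\log n)^{1/2}$. Two advantages they claim for (1.1) are that $X$ need not have a density, and that the covariates need only be ranked among themselves and against $x$.

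The second advantage is lost in the uniform results. To rank the sample against every point of an interval is to know each $X_i$ in that interval exactly. We therefore suppose that the sample is ranked against only $m$ reference values $t_1,\dots,t_m$, which we call *landmarks*. Let $Y_{[i]}$ be the response attached to the order statistic $X_{(i)}$, and let $N(t)=nF_n(t)$. The data are
$$Y_{[1]},\dots,Y_{[n]},\qquad (t_l,N(t_l)),\quad 1\le l\le m. \tag{1.2}$$

Smoothing in the rank scale goes back to Yang (1981) and Stute (1984). Carroll and Härdle (1989) compared its mean squared error with that of kernel smoothing, and Chagny (2013) used the same warping for conditional densities. For observed covariates, optimal uniform rates in regression are due to Stone (1982), minimax theory for conditional densities is given by Bertin *et al.* (2016), and uniform rates for conditional modes by Chen *et al.* (2016). Manski and Tamer (2002) study interval-valued regressors. The closest problem we know of is that of Xu *et al.* (2020), who combine an ordering with a few exact values. There the ordering concerns the responses, and the covariates are observed. To our knowledge, minimax rates for (1.2) have not been determined.

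Our object is to determine them, and so to find how many landmarks preserve the rate available with exact covariates. For moderate smoothness, a bounded number per bandwidth is enough. For example, if $g$ has smoothness three, the mode can be estimated uniformly at the optimal rate $(\log n/n)^{1/4}$ if and only if $m$ is at least of order $(n/\log n)^{1/8}$. For high smoothness more landmarks are needed, and *every fixed choice is polynomially worse than a random one*. As the smoothness grows, the exponent of $n$ in the required number tends to $1/2$ for fixed landmarks and to $1/3$ for random ones.

The reason is that a rough design can cancel a change in $g$ everywhere except very near the landmarks. Against fixed landmarks, it can also bias all the rank windows in one direction. However, the first-order bias of a *symmetric* rank window nearly integrates to zero, whatever the design (Lemma 3.2), so random landmarks average it out.

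This gap is analogous to that between deterministic and Monte Carlo quadrature (Bakhvalov (1959)), and our random landmarks are the stratified points of Haber (1966). Using a different rank window at each response resolution adapts the sparse tensor idea of Smolyak (1963).

Section 2 contains the assumptions and results, Section 3 the proofs, and Section 4 some comparisons.

## 2. Assumptions and preliminaries

Fix an integer $j\ge0$ and a real $s>j+1$. Put $s_0=\lceil s\rceil-1$ and $\mathcal C=[1/4,3/4]$, and let $g_0$ be the standard normal density.

**ASSUMPTIONS.**

**A.I.** $F$ is continuous, $F(0)=0$, $F(1)=1$, and $F(x')-F(x)\ge(x'-x)/2$ for $0\le x<x'\le1$.

**A.II.** On $[0,1]\times\mathbb R$, the partial derivatives of $g$ of order at most $s_0$ are bounded by $L$, and those of order $s_0$ are Hölder continuous with exponent $s-s_0$ and constant $L$. Here $L$ is large enough that $g_0$ satisfies this condition with $L/2$.

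**A.III** (for the mode only). For all $x$ and $y$, we have $|M(x)|\le1/2$ and $g(x,M(x))-g(x,y)\ge\kappa\min\{(y-M(x))^2,1\}$, where $0<\kappa\le1/10$.

Under A.I, the variables $U_i=F(X_i)$ are uniform and $Q=F^{-1}$ is Lipschitz with constant 2. No design density is required.

We consider three kinds of scheme.

* A *fixed* scheme uses nonrandom landmarks in $[0,1]$.
* A *random* scheme draws the vector of landmarks from any law, independently of the sample.
* A *sequential* scheme sees $Y_{[1]},\dots,Y_{[n]}$ and then makes $m$ queries. Each asks either for $N(t)$ at some $t$ or for the exact value of some $X_{(i)}$. It may depend on everything seen so far and on independent randomization.

For each kind, define
$$R_j=\inf\ \sup_{F,g}\ E\sup_{x\in\mathcal C,\,|y|\le1}|\hat g^{(j)}(x,y)-g^{(j)}(x,y)|.$$
The infimum is over schemes and estimators, the outer supremum is over A.I and A.II, and the expectation includes the randomization. Thus $R_j^{\rm seq}\le R_j^{\rm ran}\le R_j^{\rm fix}$.

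Constants $c,C>0$ depend only on $s,j,L,\kappa$. All statements hold for every $m\ge1$ and every $n$ larger than such a constant.

We need one standard fact. Its use for uniform risk follows Korostelev (1993).

**PROPOSITION 2.1.** *Let $\omega$ be uniform on $\{0,1\}^P$, and let the observation have law $\bigotimes_p\mathbb P_{p,\omega_p}$. If $\mathcal A_p=\int(d\mathbb P_{p,0}\,d\mathbb P_{p,1})^{1/2}$ is the affinity of the $p$-th pair, no rule recovers $\omega$ with probability greater than $\exp(-\sum_p\mathcal A_p^2/4)$.*

Indeed, the Bayes rule acts coordinatewise. Its errors are independent, with probabilities $\frac12\int\min(d\mathbb P_{p,0},d\mathbb P_{p,1})\ge\mathcal A_p^2/4$ by Le Cam's inequality (Tsybakov (2009), Lemma 2.3).

**Main results.** Put $\nu=n/\log n$ and
$$r_0=\nu^{-\frac{s-j}{2s+2}}+m^{-(s-j)},\qquad r_1=\Big(\frac{\log n}{nm}\Big)^{\frac{s}{3s+1}},\qquad r_2=\Big(\frac{\log n}{n^{2/3}m}\Big)^{\frac{s}{2s+1}}.$$
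The first term of $r_0$ is the rate for exactly observed covariates.

**THEOREM 2.1.** *The following bounds hold, even if $F$ is required to have a density between $1/2$ and $2$:*

(i) $R_j^{\rm fix}\ge c(r_0+r_1)$;

(ii) $R_j^{\rm ran}\ge c(r_0+\min\{r_1,r_2\})$;

(iii) $R_j^{\rm seq}\ge c(r_0+r_2/\log^3n)$.

For the upper bounds, set
$$\alpha=s-2-3j-\frac js,\qquad \alpha'=\alpha-\frac j{2s}.$$
Call $(j,s)$ *exceptional* if $j\ge1$ and $\alpha'\le0\le\alpha$. This forces $3j+2<s<3j+5/2$, so no integer $s$ is exceptional. For $j=1$ the exceptional interval is approximately $[5.193,5.284]$.

**THEOREM 2.2.** *If $(j,s)$ is not exceptional, then*
$$R_j^{\rm fix}\le C(r_0+r_1),\qquad R_j^{\rm ran}\le C(r_0+\min\{r_1,r_2\}).$$
*If it is exceptional, these bounds hold with an extra factor $\log^2n$. In each case the uniform error of the estimator constructed below obeys the bound with probability at least $1-n^{-2}$. Hence it does so eventually, almost surely, along any sequence $m=m_n$.*

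**COROLLARY 2.1.** *Let $(j,s)$ be nonexceptional. The minimax risk is $O(\nu^{-(s-j)/(2s+2)})$ if and only if $\liminf m_n/m_n^*>0$. If $\alpha\le0$, then $m_n^*=\nu^{1/(2s+2)}$ for both fixed and random schemes. If $\alpha'>0$, then*
$$m_n^*=\nu^{\frac{1+\alpha}{2s+2}}\quad\text{(fixed)},\qquad m_n^*=\nu^{\frac{1+2\alpha'/3}{2s+2}}(\log n)^{1/3}\quad\text{(random)}.$$

The corollary follows by comparing each term of the risk with the first term of $r_0$.

**THEOREM 2.3.** *Let $s>2$ and assume A.I–A.III. Then Theorems 2.1 and 2.2 and Corollary 2.1, with $j=1$, hold for the loss $\sup_{x\in\mathcal C}|\hat M(x)-M(x)|$.*

*Remark 2.1.* For $s=3$, Theorem 2.3 gives the almost sure uniform rate $(\log n/n)^{1/4}$ from order $\nu^{1/8}$ equally spaced landmarks, with no smoothness of the design. By part (iii) of the lower bound, $o(\nu^{1/8})$ queries cannot give a risk of this order, even if they are chosen sequentially.

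## 3. Proofs

We begin with the lower bounds. Fix $C^\infty$ functions $\chi$ and $\psi$ supported in $[-1,1]$. Let $0\le\chi\le1$, with $\chi(u)=1$ exactly when $u=0$. Let $\int\psi=0$, with $\psi(y)=y^j$ for $|y|\le1/2$. All our hypotheses have the form
$$g(x,y)=g_0(y)+a(x)\psi(y/w),\qquad 0<w\le1. \tag{3.1}$$
In each use, $|a|\le C\gamma w^s$ and the perturbation has Hölder norm at most $C\gamma$, for a small constant $\gamma$. Thus $g$ is a conditional density satisfying A.II, and
$$g^{(j)}(x,0)=g_0^{(j)}(0)+j!\,a(x)w^{-j}.$$
Since $g_0$ is bounded below on $[-1,1]$, two response densities of this form with coefficients $a,a'$ have affinity at least
$$\exp\{-Cw(a-a')^2\}. \tag{3.2}$$

**LEMMA 3.1.** $R_j^{\rm seq}\ge cr_0$.

**PROOF.** Take $P\asymp1/w$ intervals $[x_p-w,x_p+w]\subset\mathcal C$ with disjoint interiors, and write $\chi_p(x)=\chi((x-x_p)/w)$. Let $\omega$ be uniform on $\{0,1\}^P$.

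First let $w=c_1\nu^{-1/(2s+2)}$, let $F$ be uniform, and let $a=\gamma w^s\sum_p\omega_p\chi_p$. Disclose all the $X_i$ and condition on them. With probability tending to one, each interval contains at most $Cnw$ of them. Then (3.2) gives $-\log\mathcal A_p\le Cnw^{2s+2}$. For small $c_1$, Proposition 2.1 shows that the probability of recovering $\omega$ tends to zero. The risk is therefore at least $cw^{s-j}$.

Next let $w=1/(8m)$ and $P=2m$, and put
$$F_\omega(x)=x+\gamma'w\sum_p\omega_p\chi_p(x),\qquad a(x)=\gamma w^s\sum_p\chi_p(F_\omega(x)),$$
where $\gamma'>0$ is fixed so that $1/2\le F_\omega'\le3/2$. The law of the pairs $(U_i,Y_i)$ does not involve $\omega$. Given these pairs, each query can be answered by disclosing at most one coordinate of $\omega$. After $m$ queries, some coordinate $\omega_p$ is still conditionally a fair coin. The two possible values of $a(x_p)$ differ by $\gamma w^s(1-\chi(\gamma'))$, so the risk is again at least $cw^{s-j}$. □

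**PROOF OF THEOREM 2.1.** The three parts share a construction. Let $\eta=H^s\le\max(r_1,r_2)$, to be chosen below, so that $H\le n^{-1/(3s+2)}$. We shall bound the risk below by $c\eta$. By Lemma 3.1 we may assume $\eta\ge r_0$. This gives
$$mH\ge1,\qquad \eta\ge n^{-1/2},\qquad H\ge n^{-1/4}.$$
Choose $P\asymp1/H$ points $x_p\in\mathcal C$ at spacing $13H$. Use (3.1) with $w=1$ and
$$a(x)=\gamma\{x+\Delta_\omega(x)\},\qquad \Delta_\omega(x)=\eta\sum_p\omega_p\chi((x-x_p)/H).$$

Let $1/b$ be an integer with $C_1\eta\le b\le H$, where $C_1\ge8$ is a large constant. For a sequence $v=(v_k)_{0\le k\le1/b}$, let $\bar v$ be its linear interpolant on the mesh $\{kb\}$. The design will have quantile function $Q=\bar q$, where $q_0=0$, $q_{1/b}=1$ and $|q_k-kb|\le b/4$. Its density then lies in $[2/3,2]$. Moreover, $F(t)$ is determined by the at most five values $q_k$ with $|kb-t|\le2b$.

Put $d_k=\Delta_\omega(kb)$. Suppose that $q_k=v_k-d_k1\{k\notin S\}$ for some set $S$ of indices. Then
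$$a(Q(u))/\gamma-\bar v(u)=\Delta_\omega(Q(u))-\overline{d1_{S^c}}(u). \tag{3.3}$$
The right side has three properties:

* Its absolute value is at most $\eta$.
* It is $O(\eta b/H)$ on each mesh interval with neither endpoint in $S$, because $\Delta_\omega$ has Lipschitz constant $C\eta/H$.
* It vanishes if $|u-x_p|>3H$ for every $p$.

*Parts (i) and (ii).* Let $S$ consist of those $k$ for which $kb$ is within $2b$ of a landmark. Give $\omega$ the uniform prior.

For fixed landmarks, take $v_k=kb$ and $q_k=kb-d_k1\{k\notin S\}$.

For random landmarks, the design cannot depend on $S$, so we randomize it. Let $\xi_k$, $0<k<1/b$, be independent with density
$$\pi(\xi)\propto\exp\{-1/(1-64\xi^2)\},\qquad|\xi|<1/8,$$
and let $\xi_0=\xi_{1/b}=0$. Set
$$z_k=b(k+\xi_k),\qquad q_k=z_k-d_k. \tag{3.4}$$
This prior does not involve the landmarks. Define $v_k=q_k$ for $k\in S$ and $v_k=z_k$ otherwise. Then (3.3) applies.

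In both cases, disclose the landmarks, all $(U_i,Y_i)$, and $v$. These determine (1.2), since $N(t)=\#\{i:U_i\le F(t)\}$. Condition on the landmarks and the $U_i$. With probability tending to one, each mesh interval contains at most $2nb$ of the $U_i$, and we assume this.

Let block $p$ consist of the $v_k$ with $|kb-x_p|\le4H$ and the $Y_i$ with $|U_i-x_p|\le3H$. Given $\omega$, the blocks are independent, and the law of block $p$ depends only on $\omega_p$. By (3.3), the conditional law of the remaining data given the blocks does not involve $\omega$. Hence Proposition 2.1 applies.

At least half of the $x_p$ have at most $CmH$ landmarks within distance $6H$. Each corresponding block has at most $CmH$ indices in $S$. By (3.2) and (3.3), the negative logarithm of the affinity of its responses, given $v$, is at most
$$C\{mH\cdot nb\,\eta^2+nH(\eta b/H)^2\}\le CmH\,nb\,\eta^2.$$
Here we used $(b/H)^2\le b/H\le mb$.

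In case (i), $v$ is constant. Taking $b\asymp\eta$ gives
$$-\log\mathcal A_p\le Cnm\,\eta^{3+1/s}.$$

In case (ii), changing $\omega_p$ shifts each $v_k$ with $k\in S$ by at most $\eta$, and leaves the laws of the others unchanged. Since $\sqrt\pi$ is Lipschitz, each shift has affinity at least $\exp(-C\eta^2/b^2)$. Taking $b\asymp\max(\eta,n^{-1/3})$ gives
$$-\log\mathcal A_p\le CmH\eta^2(nb+b^{-2})\le Cm\,\eta^{2+1/s}\max(n\eta,n^{2/3}).$$

Both choices satisfy $b\le H$ for large $n$. Now take $\eta=c_1r_1$ in case (i) and $\eta=c_1\min(r_1,r_2)$ in case (ii). For small $c_1$, half of the blocks have $\mathcal A_p^2\ge n^{-1/(6s+4)}$, while $P\ge cn^{1/(3s+2)}$. So the probability of recovering $\omega$ tends to zero. An estimate with uniform error less than $\gamma\eta/2$ would recover it. This proves (i) and (ii).

*Part (iii).* Use (3.4) with
$$b\asymp n^{-1/3},\qquad \eta=c_1(mn^{2/3}\log^4n)^{-s/(2s+1)}.$$
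Since $mH\ge1$, we have $\eta=o(b)$. Disclose all $(U_i,Y_i)$ and the randomization at the outset. A query of either kind can then be answered by disclosing at most five of the $q_k$, one at a time.

Under $\omega=0$, choose $p$ such that the expected number of disclosed $q_k$ with $|kb-x_p|\le H$ is at most $CmH$. Call these indices *active*. There is an integer $K\le CmH$, no larger than the number of active indices, such that at most $K$ of them are disclosed with probability at least $0.9$.

Modify the procedure as follows. Disclose all inactive values at the outset. Stop if more than $K$ active values are requested. If fewer are requested, disclose further ones until there are exactly $K$.

We compare $\omega=0$ with the alternative in which only $\omega_p$ equals one. Consider the test that accepts $\omega=0$ when the procedure is not stopped and its estimate at $(x_p,0)$ is nearer the null value. If the two transcripts are within $1/2$ in total variation, this test shows that the two probabilities of an error of at least $\gamma\eta/2$ sum to at least $0.4$. It therefore suffices to bound the total variation.

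Under the alternative, replace $a(Q(U_i))$ by $\gamma\bar z(U_i)$ in the law of $Y_i$. By (3.3) with $S=\emptyset$ and $v=z$, this changes the law of $(\xi,U,Y)$ by a squared Hellinger distance of at most $Cn\eta^2b^2/H=o(1)$. After the replacement, $(\xi,U,Y)$ has the same density $\mathsf p$ under both hypotheses. The answers are $z_k-\tau d_k$, with $\tau=0$ or $\tau=1$. We let $\tau$ range over $[0,1]$ and bound the Fisher information $\mathcal I(\tau)$ of the transcript.

Let $S'$ be the set of disclosed active indices, and let $W_k=\partial_{\xi_k}\log\mathsf p$. A transcript determines $S'$. Its density is proportional to $\mathsf p$, evaluated at $\xi_k=(q_k+\tau d_k)/b-k$ for disclosed $k$ and integrated over the undisclosed $\xi_k$. Differentiating and applying the Cauchy–Schwarz inequality gives
$$\mathcal I(\tau)\le b^{-2}E_\tau\Big(\sum_{k\in S'}d_kW_k\Big)^2.$$
Let $B_{kk'}$ be the event that $k$ and $k'$ are both disclosed, with $k$ first. As a function of $(\xi,U,Y)$, its indicator does not depend on $\xi_{k'}$. Integration by parts therefore gives
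$$E_\tau[1_{B_{kk'}}W_kW_{k'}]=-E_\tau[1_{B_{kk'}}\partial_{\xi_{k'}}W_k].$$
This vanishes unless $|k-k'|=1$. Consequently
$$\mathcal I(\tau)\le CK(\eta/b)^2\,E\big[\max_kW_k^2+\max_k|\partial_{\xi_{k+1}}W_k|\big].$$

Now $W_k$ is $(\pi'/\pi)(\xi_k)$ plus a sum of $n$ terms. Given $\xi$, these terms are independent, centered and bounded by $Cb$, with total variance at most $Cnb^3\le C$. Also $\Pr(|\pi'/\pi|(\xi_k)>u)\le Ce^{-c\sqrt u}$. Finally, $|\partial_{\xi_{k+1}}W_k|$ is at most $Cb^2$ times the number of $U_i$ in one mesh interval. By Bernstein's inequality, the last expectation is thus at most $C\log^4n$, and
$$\mathcal I(\tau)\le CmH\eta^2n^{2/3}\log^4n\le Cc_1^2.$$
The squared Hellinger distance between the transcripts at $\tau=0$ and $\tau=1$ is at most $\frac14\sup_\tau\mathcal I(\tau)$. A small $c_1$ gives the required total variation bound. Since $\eta\ge c_1r_2/\log^3n$, part (iii) follows. □

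We turn to the upper bounds. The next lemma is the source of the gain from randomization.

**LEMMA 3.2.** *Assume A.I, let $0<b\le1/32$, and put*
$$e_0(t)=\frac1{2b}\int_{-b}^b\{Q(F(t)+v)-t\}\,dv .$$
*Then $|\int_Ie_0(t)\,dt|\le b^2$ for every interval $I\subset\mathcal C$.*

**PROOF.** For $0<v\le b$, let $\Omega=\{(t,t'):0<F(t')-F(t)<v\}\cap[0,1]^2$. The integrals
$$\int_I\{Q(F(t)+v)-t\}\,dt\quad\text{and}\quad\int_I\{t-Q(F(t)-v)\}\,dt$$
are the areas of $\Omega\cap\{t\in I\}$ and $\Omega\cap\{t'\in I\}$. At a point belonging to just one of these sets, an endpoint of $I$ lies between $t$ and $t'$, and $t'-t<2v$. So the areas differ by at most $4v^2$. Integrate over $v\in(0,b)$ and divide by $2b$. □

To construct the estimator, we may assume $m\le\sqrt n$. Indeed, with $\lfloor\sqrt n\rfloor$ landmarks, $r_0+r_1$ already has the order of the first term of $r_0$. We may also assume that the bound to be proved is below a small constant, since $g^{(j)}$ is bounded. In particular, $m$ is large.

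Divide $\mathcal C$ into $m$ cells of length $\delta=1/(2m)$, and place one landmark in each. The fixed scheme uses the midpoints. The random scheme uses independent uniform points of the cells.

For $C_2/m\le H\le1/2$, cover $\mathcal C$ by at most $1/H$ subintervals of length $H$, and assign to each $x$ one such interval $I=[x_I,x_I+H]$ containing it. Let $\phi(t)$ be the vector of powers $((t-x_I)/H)^i$, $0\le i\le s_0$. For values $Z_l$ attached to the landmarks, the least squares polynomial fit is
$$\mathcal S_H[Z](x)=\phi(x)^\top\Gamma^{-1}\frac\delta H\sum_{t_l\in I}\phi(t_l)Z_l,\qquad \Gamma=\frac\delta H\sum_{t_l\in I}\phi(t_l)\phi(t_l)^\top. \tag{3.5}$$
The matrix $\Gamma$ is within $O(\delta/H)$ of the Hilbert matrix, so $\Gamma^{-1}$ is bounded when $C_2$ is large. Thus $\mathcal S_H$ reproduces polynomials of degree $s_0$, and has $O(mH)$ nonzero weights, each $O(1/(mH))$.

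Let $k_0$ be a $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s_0$. Write $K_w=w^{-1}k_0(\cdot/w)$. Put $D_1=K_1^{(j)}$, and $D_w=(K_w-K_{2w})^{(j)}$ for $w=1/2,1/4,\dots$. Define
$$\theta_w(x,y)=\int D_w(y-v)g(x,v)\,dv,\qquad \lambda_w=w^{s-j-1}.$$
Taylor's formula and the vanishing moments give, for dyadic $h$ and $1\le i\le s_0$,
$$\Big|\sum_{w\ge h}\theta_w-g^{(j)}\Big|\le Ch^{s-j},\qquad|\partial_x^i\theta_w|\le Cw^{s-j-i},\qquad|\mathcal S_H[\theta_w]-\theta_w|\le Cw^{-j}H^s. \tag{3.6}$$
At landmark $t_l$ we estimate $\theta_w$ by the symmetric RNN average
$$A_{w,l}(y)=\frac1{2nb}\sum_{-nb<i\le nb}D_w(y-Y_{[N(t_l)+i]}),$$
where $nb$ is an integer. Terms with indices out of range are set to zero.

**LEMMA 3.3.** *Let $C_2/m\le H\le\min(w,1/2)$ and $n^{-3/4}\le b\le\delta$, and suppose that*
$$V:=\frac{\log n}{nmbHw^{2j+1}}\le1.$$
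*For either scheme, with probability at least $1-Cn^{-3}$,*
$$\sup_{x\in\mathcal C,|y|\le1}|\mathcal S_H[A_w]-\mathcal S_H[\theta_w]|\le C(\sqrt V+\lambda_wb).$$
*For the random scheme with $s>2$, the term $\lambda_wb$ can be replaced by $\lambda_wb\{\log n/(mH)\}^{1/2}$.*

**PROOF.** By Bernstein's inequality, with probability at least $1-n^{-3}$ every interval $J\subset[0,1]$ contains $n|J|+O((n|J|\log n)^{1/2}+\log n)$ of the $U_i$. On this event,
$$|U_{(N(t)+i)}-F(t)-i/n|\le C(b\log n/n)^{1/2},\qquad t\in\mathcal C,\ |i|\le nb. \tag{3.7}$$
Hence the covariates used at $t_l$ are within $4b$ of $t_l$, and each observation is used at a bounded number of landmarks.

It suffices to bound the coordinates of the vector sum in (3.5), on each interval of the cover. It also suffices to take $y$ on a grid of polynomial size, since the sums are Lipschitz in $y$ with constant at most $n^C$.

Condition on the covariates and the landmarks. Each coordinate is a sum $\sum_ic_iD_w(y-Y_i)$ with $|c_i|\le C/(nmbH)$ and $\sum|c_i|\le C$. We have $\|D_w\|_\infty\le Cw^{-j-1}$ and $\|D_w\|_2^2\le Cw^{-2j-1}$. Bernstein's inequality and a union bound show that the centered sums are all $O(\sqrt V+Vw^j)=O(\sqrt V)$, with the required probability.

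By (3.6) and (3.7), the conditional mean of $A_{w,l}(y)$ is
$$\theta_w(t_l,y)+e(t_l)+O\big(\lambda_w(b\log n/n)^{1/2}\big),$$
where
$$e(t)=\frac1{2b}\int_{-b}^b\{\theta_w(Q(F(t)+v),y)-\theta_w(t,y)\}\,dv.$$
The remainder is $O(\sqrt V)$ because $mb^2\le1$. Also $|e|\le C\lambda_wb$. This proves the first assertion.

For random landmarks, a coordinate of $(\delta/H)\sum_{t_l\in I}\phi(t_l)e(t_l)$ is a sum of $O(mH)$ independent terms, each $O(\lambda_wb/(mH))$. By Hoeffding's inequality, with the required probability all these sums are within $C\lambda_wb\{\log n/(mH)\}^{1/2}$ of their means $H^{-1}\int_I\phi_ie$. If $s>2$, then (3.6) gives
$$e(t)=\partial_x\theta_w(t,y)\,e_0(t)+O(\lambda_wb^2/w).$$
As $H\le w$, the function $\phi_i\,\partial_x\theta_w$ has supremum and total variation $O(\lambda_w)$ on $I$. Integration by parts and Lemma 3.2 show that each mean is $O(\lambda_wb^2/H)$. Finally, $b/H\le(mH)^{-1/2}$. □

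When $(j,s)=(0,2)$, summing over $w$ would lose a logarithm. A nonlinear step avoids this loss.

**LEMMA 3.4.** *Let $s=2$, and let $h$ be dyadic with $\nu^{-1/6}\le h\le1/32$. With probability at least $1-n^{-2}$, the values $g(t_l,y)$ can be estimated to within $Ch^2$, simultaneously for all $l$ and all $|y|\le1$.*

**PROOF.** Fix a landmark $t$ and a value $y$. For dyadic $w\in[h,1]$, let $A_w^+$ and $A_w^-$ be the averages of $K_w(y-Y_{[i]})$ over the $\lceil nh\rceil$ observations just to the right and just to the left of $t$. Let $A_w^0$ be the average over the $\lceil nh^2/w\rceil$ observations just to the right.

Let $\mu_w$ and $\beta_w$ be the value and the derivative at $t$ of $x\mapsto(K_w*g(x,\cdot))(y)$. Let $u^\pm$ be the averages of $X_i-t$ over the first two windows. As in Lemma 3.3, all the stochastic errors are $O(\{\log n/(nh^2)\}^{1/2})=O(h^2)$, with the stated probability. Hence, for a known constant $C_0$ and all $w$,
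$$|A_w^\pm-\mu_w-\beta_wu^\pm|\le C_0h^2,\qquad|A_w^0-\mu_w|\le C_0h^2(1+|\beta_w|/w),$$
$$|\beta_w-\beta_h|\le C_0w,\qquad|\beta_h|\le C_0,\qquad-C_0h\le u^-\le0\le u^+\le C_0h.$$
Regard this as a system in the unknowns $(\mu,\beta,u^\pm)$. The estimator is the least $\mu_h$ among its solutions, or zero if there is none. The true $\mu_h$ is $g(t,y)+O(h^2)$. So it suffices to show that any two solutions have $|\mu_h-\mu_h'|\le Ch^2$. We may assume $|\beta_h|\ge|\beta_h'|$.

If $|\beta_h|\le2C_0h$, both values are within $Ch^2$ of $A_h^+$. Otherwise choose $w$ with $2C_0w\le|\beta_h|\le4C_0w$. Then $|\beta_w|\ge|\beta_h|/2$ and $|\beta_w|,|\beta_w'|\le5C_0w$. Comparison with $A_w^0$ gives $|\mu_w-\mu_w'|\le Ch^2$.

Some convex combination of $u'^-$ and $u'^+$ is zero. Let $u$ be the same combination of $u^-$ and $u^+$. The first inequality of the system gives $\mu_v'-\mu_v=\beta_vu+O(h^2)$ at every scale $v$. Taking $v=w$ yields $|\beta_hu|\le2|\beta_wu|\le Ch^2$. Taking $v=h$ completes the proof. □

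**PROOF OF THEOREM 2.2.** Given a target rate $r_*\ge r_0$, let $h$ be the least dyadic number with $h^{s-j}\ge r_*$ and $h\ge C_2/m$. Put $r=h^{s-j}$. Then $r\asymp r_*$ and $\log n/n\le h^{2s+2}$.

For dyadic $w\in[h,1]$ and a constant $0\le\varepsilon\le1/2$, set
$$\rho_w=\max\{(h/w)^\varepsilon,w^\varepsilon\},\qquad H_w=\max\{h,(r\rho_ww^j)^{1/s}\}.$$
Note that $H_w\le w$. The sum $\sum_w\rho_w$ is $O(1)$ if $\varepsilon>0$, and $O(\log n)$ if $\varepsilon=0$. The estimator is
$$\hat g^{(j)}=\sum_{h\le w\le1}\mathcal S_{H_w}[A_w],$$
truncated to $[-L,L]$. The windows $b_w$ are chosen below. They all exceed $cn^{-5/8}$, so rounding $nb_w$ down affects only constants.

If $j\ge1$, then $H_w^s=r\rho_ww^j$, and the approximation errors in (3.6) total at most $Cr\sum\rho_w$. If $j=0$, every $H_w$ equals $h$. Applying $\mathcal S_h$ to the single function $\sum\theta_w=K_h*g$ then gives total approximation error $O(r)$. It remains to control the terms in Lemma 3.3. Whenever $b_w=\delta$,
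$$V\le2r^2(h/w)^{2j+1}\le2(r\rho_w)^2. \tag{3.8}$$

*The rate $r_*=r_0+r_1$, for either scheme.* Take $b_w=\min\{\delta,r\rho_w/\lambda_w\}$, so that $\lambda_wb_w\le r\rho_w$. If $b_w<\delta$, then
$$\frac V{(r\rho_w)^2}\le\frac{\log n}{nm}\,w^\alpha(r\rho_w)^{-3-1/s}.$$
We have both
$$\frac{\log n}{nm}\le r^{3+1/s}\qquad\text{and}\qquad\frac{\log n}{nm}\le h^{2s+3}=r^{3+1/s}h^{-\alpha}. \tag{3.9}$$
The ratio is therefore at most $\min\{w^\alpha,(w/h)^\alpha\}\rho_w^{-4}$. This is at most one for $\varepsilon=\min\{1/2,|\alpha|/4\}$.

By Lemma 3.3, the total error is at most $Cr\sum\rho_w$. This is $O(r)$ if $\alpha\ne0$, and $O(r\log n)$ if $\alpha=0$. The only nonexceptional pair with $\alpha=0$ is $(0,2)$. For that pair, apply $\mathcal S_h$ to the estimates of Lemma 3.4 to obtain error $O(h^2)$.

The second inequality in (3.9) also holds for $r_*=r_0$. It shows that $r_1\le Cr_0$ when $\alpha\le0$. So for the random scheme, only the case $\alpha'>0$ and the exceptional case remain. In both, $s>2$.

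*The remaining cases for the random scheme.* Take $b_w=\min\{\delta,(nw^{2s-1})^{-1/3}\}$. Then
$$\lambda_w^2b_w^2\,\frac{\log n}{mH_w}=nb_w^3w^{2s-1}V\le V,$$
so Lemma 3.3 bounds the error at scale $w$ by $C\sqrt V$. If $b_w=\delta$, use (3.8). Otherwise
$$\frac V{(r\rho_w)^2}\le\frac{\log n}{n^{2/3}m}\,w^{2\alpha'/3}(r\rho_w)^{-2-1/s}. \tag{3.10}$$

If $\alpha'>0$, take $r_*=r_0+r_2$ and $\varepsilon=\min\{1/2,2\alpha'/9\}$. Then (3.10) is at most one, and the total error is $O(r_0+r_2)$. Using the better of the two estimators gives the rate $r_0+\min(r_1,r_2)$.

In the exceptional case, take $r_*=r_0$ and $\varepsilon=0$. Here
$$\frac{\log n}{n^{2/3}m}\le(\log n)^{1/3}h^{(4s+7)/3}=(\log n)^{1/3}r^{2+1/s}h^{-2\alpha'/3}.$$
Since $\alpha'\le0$, (3.10) gives $V\le r^2(\log n)^{1/3}$. The total error is $O(r_0\log^{7/6}n)$.

A union bound over the $O(\log n)$ scales gives the probability statement. The truncation then gives the bounds in expectation. □

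**PROOF OF THEOREM 2.3.** For the lower bounds, use the hypotheses (3.1) with $j=1$. Since $s>2$, the perturbations have $C^2$ norm $O(\gamma)$ in $y$. As $g_0(0)-g_0(y)\ge0.15\min(y^2,1)$, A.III holds for small $\gamma$. The mode lies in $[-w/2,w/2]$ and solves $g_0'(M(x))=-a(x)/w$. It is thus a monotone bi-Lipschitz function of $a(x)/w$, and all the lower bounds carry over.

For the upper bounds, A.II and A.III give a constant $c_0\le1/2$ such that
$$|g^{(1)}(x,y)|\ge\kappa|y-M(x)|\qquad\text{for }|y-M(x)|\le c_0.$$
Compute $\hat g^{(0)}$ and $\hat g^{(1)}$ from the same landmarks. As before, we may take $m$ and $n$ large. On the event where the error bounds hold, a maximizer $\tilde M(x)$ of $\hat g^{(0)}(x,\cdot)$ on $[-1,1]$ is then within $c_0/2$ of $M(x)$, by A.III. Let $\hat M(x)$ minimize $|\hat g^{(1)}(x,y)|$ over $|y-\tilde M(x)|\le c_0/2$. Since $M(x)$ lies in this interval,
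$$\kappa|\hat M(x)-M(x)|\le|g^{(1)}(x,\hat M(x))|\le2\sup_{|y|\le1}|\hat g^{(1)}(x,y)-g^{(1)}(x,y)|.$$
The result follows from Theorem 2.2. □

## 4. Concluding remarks

The table gives the exponent of $n$ in the number of landmarks needed to attain the exact-covariate rate. By Theorem 2.1(iii), sequential schemes cannot lower the exponents in the last column.

| Target | $s$ | Fixed | Random |
|---|---|---|---|
| Density | 2 | 1/6 | 1/6 |
| Density | 5 | 1/3 | 1/4 |
| Mode | 3 | 1/8 | 1/8 |
| Mode | 8 | 31/144 | 23/144 |
| Either | $\to\infty$ | $\to1/2$ | $\to1/3$ |

On the equally spaced grid, the ordering of the covariates is essential. Suppose one learns only which of the pieces cut out of $[0,1]$ by these landmarks contains each $X_i$. Use (3.1) with $w=1$, and put $\eta=\delta/12$. Compare two models:

* the uniform design, with $a(x)=\gamma x$;
* the design with density $1-12\eta(x-c_I)/|I|^2$ on each piece $I$ with midpoint $c_I$, with $a(x)=\gamma(x+\eta)$.

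The grouped data have the same law in both models, so the risk is at least $c/m$. For the mode with $s=3$, grouping alone therefore needs at least order $\nu^{1/4}$ equally spaced landmarks. With ranks, the square root of that number suffices.

Two logarithmic gaps remain. We have not determined the exact power of $\log n$ for exceptional $(j,s)$, or whether sequential schemes improve on random ones by a logarithmic factor. The estimators also use knowledge of the smoothness class, and adaptation to it is not addressed.

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals (in Russian). English translation: *J. Complexity*, **31** (2015), 502–516.

Bertin, K., Lacour, C. and Rivoirard, V. (2016). Adaptive pointwise estimation of conditional density function, *Ann. Inst. H. Poincaré Probab. Statist.*, **52**, 939–980.

Carroll, R. J. and Härdle, W. (1989). Symmetrized nearest neighbor regression estimates, *Statist. Probab. Lett.*, **7**, 315–318.

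Chagny, G. (2013). Warped bases for conditional density estimation, *Math. Methods Statist.*, **22**, 253–282.

Chen, Y.-C., Genovese, C. R., Tibshirani, R. J. and Wasserman, L. (2016). Nonparametric modal regression, *Ann. Statist.*, **44**, 489–514.

Haber, S. (1966). A modified Monte-Carlo quadrature, *Math. Comp.*, **20**, 361–368.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant, *Theory Probab. Appl.*, **38**, 737–743.

Manski, C. F. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome, *Econometrica*, **70**, 519–546.

Mehra, K. L., Ramakrishnaiah, Y. S. and Sashikala, P. (2000). Laws of iterated logarithm and related asymptotics for estimators of conditional density and mode, *Ann. Inst. Statist. Math.*, **52**, 630–645.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions, *Soviet Math. Dokl.*, **4**, 240–243.

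Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression, *Ann. Statist.*, **10**, 1040–1053.

Stute, W. (1984). Asymptotic normality of nearest neighbor regression function estimates, *Ann. Statist.*, **12**, 917–926.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

Xu, Y., Balakrishnan, S., Singh, A. and Dubrawski, A. (2020). Regression with comparisons: Escaping the curse of dimensionality with ordinal information, *J. Mach. Learn. Res.*, **21**; arXiv:1806.03286.

Yang, S.-S. (1981). Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function, *J. Amer. Statist. Assoc.*, **76**, 658–662.
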